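# Beating the Monte Carlo Rate for Scalar IFR Stopping Problems, with Application to Organ Transplantation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much simulation is needed to solve a stopping problem whose scalar state has an increasing failure rate (IFR) transition kernel. Rewards are known and monotone, the total reward lies in $[0,1]$, and $H$ is the effective horizon. The algorithm may choose both the state and the random number passed to an inverse-transform simulator. The size of the state space, or of a known sufficiently fine partition of it, enters only logarithmically.

If a control limit policy is optimal, we find an $\varepsilon$-optimal control limit for a given initial state with $\tilde O(H^{3/4}\varepsilon^{-1}+H^{13/5}\varepsilon^{-4/5})$ simulator calls. Independent sampling needs order $H\varepsilon^{-2}$. A lower bound shows that our cost is optimal up to logarithms when $H\ge2$ and $\varepsilon$ is at most a small multiple of $H^{-10}$. Without control limit structure, we compute the whole optimal value function of any such finite-action decision process with $\tilde O(\varepsilon^{-4/3})$ calls per action for fixed $H$. This exponent is also optimal.

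## 1 INTRODUCTION

This work starts from the transplant timing problem of Ren, Fu, and Marcus (2026). A patient with a living donor is examined periodically and either waits or receives the organ. Health is a scalar Markov chain with an IFR kernel, so a sicker patient has a stochastically worse future. Following Alagoz et al. (2004), they give conditions under which a control limit policy is optimal. They then estimate the derivative of the value with respect to the limit by smoothed perturbation analysis (SPA; Fu and Hu 1997), and leave the optimization open. In their paper the IFR property determines the form of the policy but plays no part in the estimator. We show that it also changes the rate at which simulation can solve the problem.

Let $\lambda$ be the discount factor, put $H=1/(1-\lambda)$, and scale the total reward to $[0,1]$. Comparing all control limits on independent paths finds an $\varepsilon$-optimal one with $\tilde O(H\varepsilon^{-2})$ transitions (Goel et al. 2017). A method that sees only independently sampled next states cannot do better, because it may have to learn a death probability near $1/H$ to within order $\varepsilon/H$ (Azar et al. 2013). Order structure has been used in approximation schemes (Halman et al. 2014) and in asymptotically convergent learning algorithms (Jiang and Powell 2015; Roy et al. 2019). The complexity results of Chow and Tsitsiklis (1989) and Rust (1997) require Lipschitz transition densities.

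The closest earlier result is for the array-RQMC method of L'Ecuyer et al. (2008). Under monotonicity conditions on a scalar chain, its stratified version has variance $O(n^{-3/2})$ with $n$ copies of the chain. This is a cost of $\varepsilon^{-4/3}$ for one expectation of an uncontrolled chain, and it is the best guarantee we know that needs no smoothness. Dion and L'Ecuyer (2010) apply the method to stopping problems experimentally.

We determine the optimal exponents for the control problem itself. Our results assume a scalar IFR kernel, known monotone rewards, freely chosen simulator inputs, and a known resolution of the state space.

| Task | Upper bound | Lower bound ($\lambda\ge1/2$) |
|---|---|---|
| Best control limit and optimal value at a given state, if a control limit is optimal | $\tilde O(H^{3/4}\varepsilon^{-1}+H^{13/5}\varepsilon^{-4/5})$ | $\Omega(H^{3/4}\varepsilon^{-1})$ for $\varepsilon\le c_0H^{-3}$ |
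| Optimal value at all states, without control limit structure | $\tilde O(H^{7/3}\varepsilon^{-4/3})$ per action | $\Omega(\varepsilon^{-4/3})$ for $\varepsilon\le c_0$ |

Here $c_0$ is an absolute constant. For a fixed discount factor, the error in the transplant problem after $n$ calls is therefore of order $1/n$ up to logarithms, the square of the Monte Carlo error.

Several ingredients are classical:

- stratified sampling (Haber 1966);
- randomized integration of monotone functions, and lower bounds by cellwise perturbation (Novak 1992; Papageorgiou 1993);
- correcting a coarse solution by simulation (Heinrich and Mathé 1993; Henderson and Glynn 2002);
- duality for monotone chains (Siegmund 1976; Asmussen and Sigman 1996).

Section 2 sets up the model, and Section 3 studies nearly optimal control limits. Section 4 computes the whole value function. Section 5 uses it as a pilot for optimizing the control limit. Section 6 proves the lower bounds. Section 7 treats gradient estimation and varying organ quality, and Section 8 concludes.

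## 2 PROBLEM SETTING

The *state space* is a Borel set $S\subset\mathbb R$. Larger states are healthier, which reverses the convention of Ren, Fu, and Marcus. Intervals are understood relative to $S$. An *upper interval* is a set that contains every state above any of its members.

Each *action* $a$ in a finite set $\mathcal A$ has a known discount factor $\lambda_a\in[0,\lambda]$, where $\lambda<1$, and a known *reward* $g_a:S\to[0,1-\lambda_a]$. An action with $\lambda_a=0$ ends the process.

The *dynamics* are $X_{t+1}=F_a(X_t,U_t)$, with independent uniform $U_t$ on $[0,1]$. We write $P_af(x)=\int_0^1f(F_a(x,u))\,du$. The optimal value $V:S\to[0,1]$ satisfies
$$V=\max_aQ_a,\qquad Q_a=g_a+\lambda_aP_aV .$$

**Assumption 1** Each $g_a$ is nondecreasing, and each $F_a(x,u)$ is nondecreasing in $x$ and in $u$.

When $F_a(x,\cdot)$ is the quantile function of the next state, monotonicity in $u$ is automatic and monotonicity in $x$ is the IFR property. Value iteration shows that $V$ and the $Q_a$ are nondecreasing.

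An *algorithm* learns about the dynamics only through *calls*. A call returns $F_a(x,u)$ for a chosen triple $(a,x,u)$. The choices may be adaptive and randomized, and the cost is the maximum number of calls. The target accuracy is $\varepsilon\in(0,1)$ and the allowed failure probability is $\delta$.

**Assumption 2** We are given a partition of $S$ into $N$ intervals, each with a marked state, such that every $Q_a$ varies by at most $\varepsilon/(100H^2)$ on each interval.

For finite $S$, take singletons. In general, since $V$ is monotone with values in $[0,1]$,
$$|Q_a(x)-Q_a(y)|\le|g_a(x)-g_a(y)|+\sup_D|P_a(x,D)-P_a(y,D)|,\tag{1}$$
where $D$ ranges over upper intervals. A known Hölder bound on the right side, for $S=[0,1]$, therefore gives $\log N=O(\log(2H/\varepsilon))$. The notation $\tilde O$ hides absolute constants and powers of $\log(2HN|\mathcal A|/(\varepsilon\delta))$.

The *stopping problem* has two actions. Waiting has reward $c:S\to[0,1/H]$, discount factor $\lambda$, simulator $F$, and kernel $P$. Transplanting has reward $r:S\to[0,1]$ and ends the process. Thus
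$$V=\max\{r,C\},\qquad C=c+\lambda PV.$$
Death is represented by absorbing lowest states with zero rewards.

## 3 CONTROL LIMIT POLICY

A *control limit policy* waits on an upper interval $D$ and transplants at $\tau=\min\{t\ge0:X_t\notin D\}$. Its value is denoted by $V_D$. We use either of two structural conditions.

**Assumption 3** Some control limit policy is optimal from every state.

**Assumption 4** The function $V-r$ is nondecreasing.

Assumption 4 implies Assumption 3, with $D=\{V>r\}$. Both follow from the sufficient conditions of Ren, Fu, and Marcus, without any continuity of $r$. To see this, take living states $x<y$, and let $\Delta\ge0$ be the difference of their death probabilities. Their fourth assumption gives $P(y,D)-P(x,D)\ge\Delta$ for every nonempty upper interval $D$ of living states. Integrating over the level sets of $r$ gives $Pr(y)-Pr(x)\ge r(x)\Delta$. Their fifth assumption is $r(y)-r(x)\le\lambda r(x)\Delta$. Hence $d=c+\lambda Pr-r$ is nondecreasing on living states, and iterating $V-r=(d+\lambda P(V-r))^+$ from zero gives Assumption 4.

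If a policy waits only where $C\ge r$, then optional stopping shows that its loss is
$$V(x)-V_D(x)=\mathbb E_x\big[\lambda^\tau(V-r)(X_\tau)\big].\tag{2}$$
This holds for any waiting region $D$, with the integrand equal to zero when $\tau=\infty$.

A *pilot of accuracy $\eta$* is a pair of nondecreasing functions $\hat C,\hat r:S\to[0,1]$ that are uniformly within $\eta$ of $C,r$. Given a pilot, put
$$\varphi=\max\{\hat C,\hat r\},\qquad R=c+\lambda P\varphi-\varphi,\qquad \mu(x)=\int_0^1\big|\varphi(F(x,u))-\varphi(F(x,\tfrac12))\big|\,du.$$
Call an upper interval $D$ *admissible* if $\hat C-\hat r\ge-2\eta$ on $D$ and $\hat C-\hat r\le2\eta$ off $D$. Under Assumption 3, the optimal interval is admissible. So is the union $\bar D$ of all admissible intervals.

**Lemma 1** Suppose Assumption 1 holds. Fix $X_0=x_0$, an integer $T\ge1$, and an admissible $D$, and let
$$Y_D=\sum_{t<\tau\wedge T}\lambda^tR(X_t)+\mathbf 1\{\tau<T\}\lambda^\tau(r-\varphi)(X_\tau).$$
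Then:

1. $|\varphi(x_0)+\mathbb EY_D-V_D(x_0)|\le\lambda^T$.
2. $|Y_D|\le6\eta H$.
3. If $\eta H\le1$, then $\mathbb E\sum_{t<\tau\wedge T}\lambda^{t+1}\mu(X_t)\le5\sqrt H$.

*Proof.* The terms $\lambda^t(\lambda P\varphi-\varphi)(X_t)$ telescope in expectation. Hence $\varphi(x_0)+\mathbb EY_D$ is the value of the policy with everything from time $T$ onward replaced by $\varphi(X_T)$. This proves part 1.

On $D$ we have $0\le V-C\le4\eta$. Since $\|\varphi-V\|_\infty\le\eta$, this gives $|R|\le6\eta$ on $D$. Off $D$ we have $0\le V-r\le4\eta$, so $|r-\varphi|\le5\eta$. This proves part 2.

For part 3, let $\sigma^2=P(V^2)-(PV)^2$. By monotonicity, $\varphi(F(x,\frac12))$ is a median of $\varphi(F(x,U))$. Therefore
$$\mu(x)\le\mathbb E|\varphi(F(x,U))-PV(x)|\le\sigma(x)+\eta.$$
On $D$ we have $\lambda PV=C-c\ge V-5/H$, so
$$\lambda\sigma^2\le\lambda P(V^2)-(\lambda PV)^2\le\lambda P(V^2)-V^2+10/H.$$
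Telescoping gives $\mathbb E\sum_{t<\tau\wedge T}\lambda^{t+1}\sigma^2(X_t)\le11$. By Cauchy–Schwarz, the expectation in part 3 is at most $\sqrt{11H}+\eta H\le5\sqrt H$. ∎

Part 2 says that a good pilot removes most of the variability between paths. What remains is to compute the integrals $P\varphi$ at the visited states. Part 3, a total-variance argument of the kind used by Azar et al. (2013), says that their integrands are nearly flat on average.

## 4 CRITICAL-STATE ESTIMATOR

In this section we estimate $P_af$ at all states at once, for a nondecreasing $f:S\to[0,1]$. Divide the unit square into $k^2$ equal squares, and draw an independent uniform point $(s_i,u_i)$ in each. Define
$$\hat P_af(x)=\frac1{k^2}\sum_{i=1}^{k^2}\mathbf 1\{f(F_a(x,u_i))>s_i\}.$$
Each indicator switches from zero to one at a single *critical state*. SPA weights such a switch by a density, whereas we locate it by bisection. Finding the critical state amounts to one step of the Siegmund dual chain.

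**Lemma 2** Under Assumption 1, $\hat P_af$ is nondecreasing and can be found at all $N$ marked states with $k^2\lceil\log_2(N+1)\rceil$ calls. For each $x$ and each $\xi>0$,
$$\mathbb P\big(|\hat P_af(x)-P_af(x)|>\xi\big)\le2e^{-k^3\xi^2}.$$

*Proof.* Each indicator is nondecreasing in $x$, which gives the first two claims.

For fixed $x$, the set $\{(s,u):f(F_a(x,u))>s\}$ has area $P_af(x)$, so the estimator is unbiased. The set is closed under decreasing $s$ and increasing $u$. Along each of the $2k-1$ diagonals of squares in that direction, its indicator is therefore nonconstant on at most one open square. Thus fewer than $2k$ summands are random, and Hoeffding's inequality gives the bound. ∎

**Theorem 1** Under Assumptions 1 and 2, there is an algorithm that uses
$$\tilde O\big(|\mathcal A|H^{7/3}\varepsilon^{-4/3}\big)$$
calls and returns nondecreasing step functions $\hat Q_a:S\to[0,1]$. With probability at least $1-\delta$, they satisfy $\max_a\|\hat Q_a-Q_a\|_\infty\le\varepsilon$.

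*Proof.* Put
$$\xi=\frac{\varepsilon}{6H},\qquad T=\lceil H\log(2/\varepsilon)\rceil,\qquad k=\Big\lceil\big(\xi^{-2}\log(2|\mathcal A|NT/\delta)\big)^{1/3}\Big\rceil.$$
Start from $f_0=0$. At iteration $t=1,\dots,T$, use fresh points to compute
$$Q_a^t=\xi\lfloor g_a/\xi\rfloor+\lambda_a\hat P_af_{t-1}$$
at the marked states. Extend $Q_a^t$ as a constant on each interval, and set $f_t=\max_aQ_a^t$. All these functions are nondecreasing with values in $[0,1]$.

Apply Lemma 2 conditionally on the earlier iterations, and take a union bound. With probability at least $1-\delta$, every sampling error at a marked state is at most $\xi$. Rounding the reward and moving to a marked state each add at most $\xi$. Therefore
$$\|f_t-V\|_\infty\le\max_a\|Q_a^t-Q_a\|_\infty\le\lambda\|f_{t-1}-V\|_\infty+3\xi.$$
The error of $\hat Q_a=Q_a^T$ is at most $\lambda^T+3H\xi\le\varepsilon$. The number of calls is at most $|\mathcal A|Tk^2\lceil\log_2(N+1)\rceil$. ∎

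Theorem 1 also yields policies that are $\varepsilon$-optimal from every state. In general, run it at accuracy $\varepsilon/(2H)$ and act greedily. For stopping, run it at accuracy $\varepsilon/4$ and wait where $\hat C-\hat r>\varepsilon/2$; then (2) bounds the loss by $\varepsilon$.

## 5 OPTIMIZING THE CONTROL LIMIT

We first show how to integrate at many visited states together. Monotonicity encloses the integrands between two tabulated envelopes, and we sample only the gap between them.

**Lemma 3** Suppose Assumption 1 holds and $\sqrt H\le\Gamma\le H$. Let $x_1\le\dots\le x_n$ be states with weights $w_i\ge0$ such that
$$\sum_iw_i\le H,\qquad\sum_iw_i\mu(x_i)\le\Gamma.$$
Let $\mathcal I$ be a family of index sets. With probability at least $1-\delta$, all the sums $\sum_{i\in I}w_iP\varphi(x_i)$, $I\in\mathcal I$, can be estimated within $\varepsilon$ using
$$O\Big(\frac{\sqrt{H\Gamma}}{\varepsilon}\log\frac{2H|\mathcal I|}{\varepsilon\delta}\Big)$$
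calls.

*Proof.* Write $h(x,u)=\varphi(F(x,u))$. Put $G=(H\Gamma)^{1/4}\varepsilon^{1/2}$, so that $G\le\Gamma\le H$. Let $p=\lceil H/G\rceil$ and $b=\lceil\Gamma/G\rceil$.

*The grid of random numbers.* Take the points $\frac12(1+1/b)^{-i}$ for $i=0,1,\dots$, ending with the first that is at most $G/H$. Add their reflections about $\frac12$, and add $0$ and $1$. This gives a grid $u_0<\dots<u_m$ with $m=O(b\log(2H/\varepsilon))$.

Let $A^-(x)$ and $A^+(x)$ be the left and right Riemann sums of $h(x,\cdot)$ on this grid. Both are nondecreasing in $x$ with values in $[0,1]$. The two end cells contribute at most $G/H$ to their difference. Every other cell to the left of $\frac12$ has length $u_j/b$, and the sum over these cells satisfies
$$\sum_ju_j\big(h(x,u_{j+1})-h(x,u_j)\big)\le\int_0^{1/2}\big(h(x,\tfrac12)-h(x,u)\big)\,du.$$
The right half is symmetric. Hence
$$A^+(x)-A^-(x)\le G/H+\mu(x)/b.\tag{3}$$

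*The envelopes.* Greedily divide the indices into consecutive blocks, each being a single index or having weight at most $H/p$. Two adjacent blocks together weigh more than $H/p$, so there are at most $2p+1$ blocks. Call the simulator at every grid point for the first and last state of each block.

If $i$ lies in a block with end states $x^-\le x^+$, and $u\in[u_j,u_{j+1})$, then
$$h_i^-(u):=h(x^-,u_j)\le h(x_i,u)\le h(x^+,u_{j+1})=:h_i^+(u).$$
The integral of $h_i^+-h_i^-$ is $A^+(x^+)-A^-(x^-)$, which is at most
$$\big[A^+(x_i)-A^-(x_i)\big]+\big[A^+(x^+)-A^+(x^-)\big]+\big[A^-(x^+)-A^-(x^-)\big].$$
The last two brackets vanish for a single-index block, and each sums to at most one over all blocks. Together with (3), this gives
$$B:=\sum_iw_i\int_0^1(h_i^+-h_i^-)\,du\le G+\frac\Gamma b+\frac{2H}p\le4G.$$

*Sampling the gap.* If $B=0$, the envelopes give the exact answers. Otherwise draw $(i,u)$ with density $w_i(h_i^+(u)-h_i^-(u))/B$. One call determines, for every $I$, the quantity
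$$\sum_{j\in I}w_j\int_0^1h_j^-\,du+B\,\mathbf 1\{i\in I\}\frac{h(x_i,u)-h_i^-(u)}{h_i^+(u)-h_i^-(u)}.$$
It is unbiased for the required sum and lies in an interval of length $4G$. By Hoeffding's inequality and a union bound, averaging $\lceil8G^2\varepsilon^{-2}\log(2|\mathcal I|/\delta)\rceil$ draws suffices.

The table costs $O(pm)$ calls. Since $pb\le4H\Gamma/G^2$ and $H\Gamma/G^2=G^2/\varepsilon^2=\sqrt{H\Gamma}/\varepsilon$, the bound follows. ∎

We also use a standard consequence of symmetrization and the bounded differences inequality (Boucheron et al. 2013). Suppose a class of functions bounded by $B$ takes at most $K$ distinct vectors of values on any $M$ points. Then, with probability at least $1-\delta$, all its averages over $M$ independent, identically distributed samples are within
$$O\big(B\sqrt{\log(2K/\delta)/M}\big)\tag{4}$$
of their expectations.

**Theorem 2** Consider the stopping problem under Assumptions 1 and 2. Each of the following can be done with probability at least $1-\delta$ using
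$$\tilde O\big(H^{3/4}\varepsilon^{-1}+H^{13/5}\varepsilon^{-4/5}\big)$$
calls.

1. Under Assumption 3, given $x_0$, find a number $\hat v$ and an upper interval $\hat D$ with $|\hat v-V(x_0)|\le\varepsilon$ and $V_{\hat D}(x_0)\ge V(x_0)-\varepsilon$.
2. Under Assumption 4, find an upper interval $\hat D$ with $\|V-V_{\hat D}\|_\infty\le\varepsilon$.

*Proof.* For part 1 we use three stages. There are four failure events, and each is allowed probability $\delta/4$.

*Stage 1: the pilot.* Set $\eta=\varepsilon^{3/5}H^{-1/5}$. Theorem 1 gives a pilot of accuracy $\eta$ at cost
$$\tilde O(H^{7/3}\eta^{-4/3})=\tilde O(H^{13/5}\varepsilon^{-4/5}).$$
Condition on a successful pilot.

*Stage 2: nominal paths.* Let $T=\lceil H\log(6/\varepsilon)\rceil$, so that $\lambda^T\le\varepsilon/6$. Simulate $M$ independent waiting paths $X_0,\dots,X_{T-1}$ from $x_0$. Let $\bar Y_D$ be the average of $Y_D$ over these paths.

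Upper intervals divide the $MT$ visited states in at most $MT+1$ ways. By Lemma 1(2) and (4), we have $|\bar Y_D-\mathbb EY_D|\le\varepsilon/6$ for all admissible $D$ with some
$$M=\tilde O\big((H\eta/\varepsilon)^2\big)=\tilde O(H^{8/5}\varepsilon^{-4/5}).$$
We may also require $M\ge H\log(4/\delta)$. This stage costs at most $MT=\tilde O(H^{13/5}\varepsilon^{-4/5})$ calls.

*Stage 3: the remaining integrals.* List the states visited by each path before it leaves $\bar D$. Give a visit at time $t$ the weight $\lambda^{t+1}/M$. These weights sum to at most $H$.

If $\eta H\le1$, set $\Gamma=\min\{H,6\sqrt H\}$; otherwise set $\Gamma=H$. We claim that $\sum_iw_i\mu(x_i)\le\Gamma$. The bound $H$ always holds, because $\mu\le1$. When $\eta H\le1$, Lemma 1(3) and Hoeffding's inequality give the bound $6\sqrt H$ except with probability $e^{-2M/H}\le\delta/4$.

Every admissible $D$ is contained in $\bar D$. The only unknown part of $\bar Y_D$ is therefore $\sum_{i\in I_D}w_iP\varphi(x_i)$, where $I_D$ consists of the visits made before leaving $D$. There are at most $MT+1$ such sets. Lemma 3 estimates all these sums within $\varepsilon/6$ at cost $\tilde O(\sqrt{H\Gamma}/\varepsilon)$.

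If $\eta H\le1$, this cost is $\tilde O(H^{3/4}/\varepsilon)$. Otherwise $\varepsilon>H^{-4/3}$, and then $H/\varepsilon\le H^{13/5}\varepsilon^{-4/5}$.

By Lemma 1(1), we now know $V_D(x_0)$ within $\varepsilon/2$ for every admissible $D$. One of these intervals is optimal. The largest estimate and an interval attaining it prove part 1.

For part 2, put $e=\varepsilon/6$. Part 1 estimates $V-r$ at any marked state within $e$. Bisect the marked states according to whether the estimate exceeds $3e$, dividing $\delta$ among the $\lceil\log_2(N+1)\rceil$ runs. This gives a cut between two intervals of the partition, with an estimate at most $3e$ just below it and greater than $3e$ just above it. If the cut is at an end of $S$, only one of these conditions is needed.

Let $\hat D$ be the set above the cut. The function $V-r$ is nondecreasing and varies by at most $2e$ on each interval. It is therefore positive on $\hat D$ and at most $6e$ elsewhere. Now (2) gives the result. ∎

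The proof of part 1 uses only that the candidate intervals are nested. It therefore also applies when the optimal policy waits on a lower interval.

The arithmetic work in Theorems 1 and 2 has the same order as the number of calls, up to logarithms, provided that rewards and partition lookups take polylogarithmic time. Each $Q_a^t$ has $O(k^2)$ jumps, which can be located by bisection and stored in order. In Stage 3, a visit belongs to $I_D$ exactly when the running minimum of its path lies in $D$, so one sort gives the estimates for all control limits.

## 6 LOWER BOUNDS

In this section $\lambda\ge1/2$, and $c_0>0$ is a sufficiently small absolute constant. We use Pinsker's inequality and the bound $16\beta^2$ on the Kullback–Leibler divergence between Bernoulli laws with means $\frac12\pm\beta$, valid for $\beta\le\frac14$. We also use the Efron–Stein inequality: for independent bits,
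$$\operatorname{Var}f\le\tfrac12\,\mathbb E\sum_i\big(f(\omega)-f(\omega^{(i)})\big)^2,$$
where $\omega^{(i)}$ is $\omega$ with bit $i$ flipped (Boucheron et al. 2013).

The first construction hides a small drift in a random walk on $\mathbb Z$. Fix an integer $b\ge K_0H^{3/2}$, where $K_0$ is a large absolute constant. Divide $[0,1]$ into $2b$ equal cells, labeled $j=-b,\dots,b-1$ in order. For $u$ in cell $j$ and $x\ne0$, set
$$F_\omega(x,u)=x+j+\omega_{xj},\qquad\omega_{xj}\in\{0,1\}.$$
At $x=0$, replace $\omega_{xj}$ by the indicator that $u$ is in the upper half of its cell. The *reference walk*, with kernel $\bar P$, uses this latter rule at every state.

All these maps are nondecreasing in both arguments. Every step lies in $[-b,b]$, has mean in $[-\frac12,\frac12]$, and takes each value with probability at most $1/b$. Its second moment is at least $b^{-1}\sum_{i=0}^{b-1}i^2\ge b^2/4$.

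Let $\gamma=\lambda^2$, and let $\kappa$ be an independent time with $\mathbb P(\kappa=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Then $\gamma\ge\frac14$, $\mathbb E\kappa\le H$, and $1/(1-\gamma)\ge H/2$. Put
$$L=100b\lceil\sqrt H\rceil,\qquad\alpha=\frac1{2L},\qquad\psi(x)=\min\{1,(\tfrac12+\alpha x)^+\}.$$
Define $v_\omega(x)=\mathbb E_x\psi(X_\kappa)$, and define $\bar v$ likewise for the reference walk.

**Lemma 4** There are absolute constants $K$ and $K_0$ with the following property. Let $\beta=K/(bH^{1/4})$, and let the bits be independent with mean $\frac12+s\beta$, where $s\in\{-1,1\}$. Then, with probability at least $19/20$,
$$s\big(v_\omega(0)-\bar v(0)\big)\ge\beta H\alpha/1024.$$

*Proof.* We bound occupation measures and increments for every $\omega$, and then compute the mean and variance of $v_\omega(0)$.

*Occupation measures.* Splitting the walk into a martingale and its drift gives
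$$\mathbb E_x|X_\kappa-x|\le b\sqrt H+H/2\le2b\sqrt H.\tag{5}$$
Fix $y$. Let $f(x)=(x-y)^2/(4b)$ for $|x-y|\le2b$, and $f(x)=|x-y|-b$ otherwise. This function is convex and 1-Lipschitz, and
$$P_\omega f(x)-f(x)\ge-\tfrac12+\tfrac b{16}\mathbf 1\{|x-y|\le b\}.$$
Also $\mathbb E_xf(X_\kappa)-f(x)=\sum_{t\ge0}\gamma^{t+1}\mathbb E_x(P_\omega f-f)(X_t)$. Using the first bound in (5), we obtain
$$\sum_{t\ge0}\gamma^{t+1}\mathbb P_x(|X_t-y|\le b)\le\frac{16}b\big(b\sqrt H+H\big)\le32\sqrt H.$$
The walk reaches $y$ only from within distance $b$, and then with probability at most $1/b$. Hence
$$\nu_x(y):=\sum_{t\ge1}\gamma^t\mathbb P_x(X_t=y)\le\rho:=32\sqrt H/b\le1.\tag{6}$$
Note also that $\sum_y\nu_x(y)\le H$.

*Increments.* The reference walk is translation invariant. Thus $\Delta\bar v(y):=\bar v(y+1)-\bar v(y)$ equals $\alpha$ times the probability that this walk, started at $y$, lies in $[-L,L)$ at time $\kappa$. It is at most $\alpha$. By (5), it is at least $\alpha/2$ when $|y|\le L/2$.

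For two kernels $P,P'$ with corresponding values $v,v'$, we have
$$v-v'=\sum_{t\ge0}\gamma^{t+1}P^t(P-P')v'.\tag{7}$$
The function $e=(P_\omega-\bar P)\bar v$ vanishes at $0$, and elsewhere
$$e(x)=\frac1{2b}\sum_j(\omega_{xj}-\tfrac12)\,\Delta\bar v(x+j).$$
It follows that $\|v_\omega-\bar v\|_\infty\le H\alpha/2$. Using monotonicity and $v_\omega=(1-\gamma)\psi+\gamma P_\omega v_\omega$, and then telescoping, we get
$$0\le\Delta v_\omega(x)\le\alpha+\frac1{2b}\sum_j\big[v_\omega(x+j+2)-v_\omega(x+j)\big]\le\alpha+\frac{(2b+H)\alpha}b\le4\alpha.\tag{8}$$

*Mean.* By (7), $v_\omega(0)-\bar v(0)=\gamma\sum_{x\ne0}\nu_0(x)e(x)$. Let $T_x$ be the hitting time of $x$, and put $\ell(x)=\mathbb E_0\gamma^{T_x}$. Then $\nu_0(x)=\ell(x)(1+\nu_x(x))$. The factor $\ell(x)$ does not depend on the bits at $x$, so it is independent of $e(x)$.

By (5) and (6),
$$\sum_{0<|x|\le L/4}\ell(x)\ge\frac12\sum_{0<|x|\le L/4}\nu_0(x)\ge\frac H4\Big(\frac14-\frac2{25}-\frac1b\Big)\ge\frac H{32}.$$
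The three terms in parentheses bound the probabilities of $\{\kappa\ge1\}$, $\{|X_\kappa|>L/4\}$, and $\{\kappa\ge1,X_\kappa=0\}$.

Now average over the bits. We have $s\,\mathbb Ee(x)\ge0$ for all $x$, and $s\,\mathbb Ee(x)\ge\beta\alpha/2$ for $0<|x|\le L/4$. If $K_0\ge K^2$, then $\mathbb E|e(x)|\le\alpha(\beta+b^{-1/2})\le2\alpha b^{-1/2}$. Consequently,
$$s\,\mathbb E\big[v_\omega(0)-\bar v(0)\big]\ge\frac{\beta H\alpha}{256}-\frac{2\rho H\alpha}{\sqrt b}=\beta H\alpha\Big(\frac1{256}-\frac{64H^{3/4}}{K\sqrt b}\Big)\ge\frac{\beta H\alpha}{512}$$
for large $K_0$.

*Variance.* By (7) and (8), flipping $\omega_{xj}$ changes $v_\omega(0)$ by at most $2\alpha\nu_0(x)/b$. The Efron–Stein inequality and (6) give
$$\operatorname{Var}v_\omega(0)\le\frac{4\alpha^2}b\,\mathbb E\sum_x\nu_0(x)^2\le\frac{4\alpha^2\rho H}b=\frac{128}{K^2}(\beta H\alpha)^2.$$
Choose $K$ large enough for Chebyshev's inequality to give the claim, and then choose $K_0$. ∎

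**Theorem 3** Let $\lambda\ge1/2$ and $\varepsilon\le c_0H^{-3}$. There is a family of stopping problems satisfying Assumptions 1–4, with $\operatorname{poly}(H/\varepsilon)$ states and a common initial state $x_0$, on which each of the following tasks needs $\Omega(H^{3/4}/\varepsilon)$ calls to succeed with probability $2/3$:

1. estimating $V(x_0)$ within $\varepsilon$;
2. finding a control limit policy that is $\varepsilon$-optimal from $x_0$.

*Proof.* The quantity $\beta H\alpha/1024$ has order $H^{1/4}/b^2$. Choose the largest $b$ for which it is at least $15\varepsilon$. Then $b^2$ has order $H^{1/4}/\varepsilon$. For small $c_0$, we have $b\ge K_0H^{3/2}$ and $\beta\le\frac14$.

Let $n=L+b\lceil H\log(1/\varepsilon)\rceil$. Clip the walk to $[-n,n]$ and make $-n$ absorbing. This preserves monotonicity and changes $v_\omega(0)$ by at most $\varepsilon$. We keep the notation $F_\omega,v_\omega$ for the clipped walk.

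The waiting kernel follows this walk with probability $\lambda$ and jumps to $0$ otherwise. A monotone simulator for it is
$$F(x,u)=\operatorname{median}\Big\{F_\omega\big(x,\tfrac{u-1+\lambda}\lambda\big),\ 0,\ F_\omega\big(x,\tfrac u\lambda\big)\Big\},$$
where $F_\omega$ equals $-n$ if its second argument is negative and $n$ if that argument exceeds one. Each call depends on at most two bits.

Set
$$x_0=-n,\qquad c=(1-\lambda)\psi,\qquad r\equiv\frac\lambda{1+\lambda}\bar v(0).$$
Since $r$ is constant, Assumption 4 holds. Let $J$ be the value of waiting forever. Conditioning on the first forced jump to $0$ gives
$$J(x)=\frac{v_\omega(x)+\lambda J(0)}{1+\lambda}.$$
Hence $J(0)=v_\omega(0)$ and $J(x_0)=\frac\lambda{1+\lambda}v_\omega(0)$. By Lemma 4, $s(J(x_0)-r)>4\varepsilon$ with probability at least $19/20$.

An upper interval containing $x_0$ is the whole state space. Every control limit policy therefore has value $r$ or $J(x_0)$ at $x_0$, and $V(x_0)$ is the larger of the two. An algorithm for either task thus identifies $s$ with error probability at most $\frac13+\frac1{20}$.

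With $q$ calls it reads at most $2q$ bits. The divergence between its transcripts under the two signs is then at most $32q\beta^2$. Pinsker's inequality gives
$$q=\Omega(\beta^{-2})=\Omega(b^2\sqrt H)=\Omega(H^{3/4}/\varepsilon).\qquad∎$$

The first term in Theorem 2 dominates when $\varepsilon\le H^{-37/4}$. Theorems 2 and 3 therefore determine the cost in both $H$ and $\varepsilon$, up to logarithms, for $\lambda\ge1/2$ and $\varepsilon\le c_0H^{-10}$.

**Theorem 4** Let $\lambda\ge1/2$ and $\varepsilon\le c_0$. There is a family of stopping problems satisfying Assumptions 1 and 2, with $O(\varepsilon^{-2/3})$ states, on which each of the following tasks needs $\Omega(\varepsilon^{-4/3})$ calls to succeed with probability $2/3$:

1. estimating $V$ uniformly within $\varepsilon$;
2. finding a waiting region that is $\varepsilon$-optimal from every state.

*Proof.* Take states $0,\dots,3b$, with $0$ absorbing and $c=0$. If $u\le\frac12$, every state moves to $0$. Divide $(\frac12,1]$ into equal cells $j=0,\dots,b-1$. For $u$ in cell $j$, a state $x\in\{1,\dots,b\}$ moves to $b+x+j+\omega_{xj}$, and every state above $b$ moves to $3b$. Set $r(0)=0$ and
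$$r(x)=\frac\lambda2\Big(\frac12+\frac{x+b/2}{4b}\Big)\quad(1\le x\le b),\qquad r(b+y)=\frac12+\frac y{4b}\quad(1\le y\le2b).$$
Assumption 1 holds. Above $b$, waiting is worth at most $\frac12$, so $V=r$ there. For $1\le x\le b$, it follows that
$$C(x)-r(x)=\frac\lambda{8b}\Big(\frac1b\sum_j\omega_{xj}-\frac12\Big).$$

Draw independent uniform signs $s_x$. Given the signs, let the bits at $x$ be independent with mean $\frac12+s_x\beta$, where $\beta=5/\sqrt b$. By Chebyshev's inequality, for each $x$,
$$s_x\big(C(x)-r(x)\big)\ge\frac5{32b^{3/2}}$$
with probability at least $24/25$. Choose the largest $b$ for which the right side exceeds $2\varepsilon$. Then $b$ has order $\varepsilon^{-2/3}$, and $\beta\le\frac14$ for small $c_0$.

An algorithm for either task identifies each $s_x$ with error probability at most $\frac13+\frac1{25}$. Let $n_x$ be the number of bits it reads at $x$. The two divergences between its transcripts conditional on $s_x=\pm1$ sum to at most $32\beta^2\mathbb En_x$. Pinsker's inequality gives $\mathbb En_x=\Omega(b)$. Summing over $x$ gives $\Omega(b^2)=\Omega(\varepsilon^{-4/3})$ calls. ∎

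Freedom to choose the random numbers is not enough without the IFR property. Let $x_0$ move uniformly to one of many states, each of which moves to an absorbing top or bottom state according to an arbitrary bit. Take $r=0$, and let $c=1-\lambda$ at the top and zero elsewhere. Then $V(x_0)$ is $\lambda^2$ times the mean of the bits, and estimating it needs $\Omega(\varepsilon^{-2})$ calls.

## 7 APPLICATION TO TRANSPLANTATION

We first return to the derivative estimated by Ren, Fu, and Marcus. Averaging independent replications of an unbiased estimator with positive variance takes order $\varepsilon^{-2}$ replications. If the value is smooth in the control limit, fewer calls suffice, and no density is needed.

**Corollary 1** Fix $\lambda$, let $S=[0,1]$, and suppose Assumption 1 holds. Suppose the right side of (1) has a known Hölder bound. Suppose also that $\theta\mapsto V_{[\theta,1]}(x_0)$ has a known bound on its third derivative in a known neighborhood of $\theta_0\in(0,1)$. Then its derivative at $\theta_0$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, using $\tilde O(\varepsilon^{-3/2})$ calls. The constant depends on $\lambda$, these bounds, and the neighborhood.

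*Proof.* Fix $D=[\theta,1]$, which need not be optimal. Add an absorbing state $-1$ with zero rewards, and let every state outside $D$ move to it. Use the rewards
$$c'=\frac{(1+c)\mathbf 1_D}{2H},\qquad r'=\frac r{2H}.$$
This problem satisfies Assumption 1. It satisfies Assumption 2 by (1), once the partition is split at $\theta$. Waiting is worth at least $1/(2H)\ge r'$ on $D$ and zero off $D$, so $D$ is optimal. The optimal value is
$$V'(x_0)=\frac1{2H}\Big(V_D(x_0)+\mathbb E\sum_{t<\tau}\lambda^t\Big).$$
Let $V''$ be obtained in the same way from $c=r=0$. Then $V_D(x_0)=2H(V'(x_0)-V''(x_0))$, so Theorem 2 evaluates $V_D(x_0)$ within $e$ at cost $\tilde O(1/e)$.

A central difference with step $h$ has error $O(h^2+e/h)$. Take $h$ of order $\varepsilon^{1/2}$ and $e$ of order $\varepsilon^{3/2}$. ∎

Ren, Fu, and Marcus also ask about organs whose quality and availability change. Let the organ state $z$ follow a known transition matrix $\Pi$ on a finite set $Z$, independently of health. The rewards are now $c(z,x)$ and $r(z,x)$, with $r(z,\cdot)=0$ when no organ is available.

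**Corollary 2** Suppose Assumptions 1 and 2 hold for each $z$. Then Theorem 1 holds for this model with its call bound multiplied by $\operatorname{poly}(|Z|)$. If an optimal policy has a control limit for each $z$, the same is true of Theorem 2(1).

*Proof.* In organ state $z$, replace each integrand $f(F(x,u))$ by $\sum_{z'}\Pi(z,z')f(z',F(x,u))$. This is still nondecreasing in both arguments. Applying Lemma 2 separately for each $z$ proves the first claim.

For the second claim, require admissibility for each $z$. Lemma 1 is unchanged, because averaging over $z'$ cannot increase $\mathbb E|\varphi-PV|$. In Stage 2, the number of distinct patterns becomes $(MT+1)^{|Z|}$, and only its logarithm enters the cost. In Stage 3, apply Lemma 3 separately for each $z$, at accuracy $\varepsilon/(6|Z|)$. ∎

Corollary 2 bounds simulator calls only. The final search over vectors of control limits may take time exponential in $|Z|$.

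## 8 SUMMARY AND FUTURE RESEARCH

For scalar models with monotone rewards and a controllable inverse-transform simulator, the IFR property improves the rate of simulation as well as shaping the policy. At a fixed discount factor $\lambda\ge1/2$, and up to logarithms, finding the optimal control limit costs $\varepsilon^{-1}$ calls, and finding the whole value function costs $\varepsilon^{-4/3}$. At high accuracy, the optimal dependence of the first cost on the horizon is $H^{3/4}$.

Three questions remain. We have not determined the best horizon dependence in Theorem 1, or in Theorem 2 at moderate accuracy. Our arguments use a totally ordered health state, and we do not know what survives with several health measurements. Finally, the results are worst-case bounds, and numerical work is needed to find the accuracy at which the method overtakes independent replication.

## REFERENCES

Alagoz, O., L. M. Maillart, A. J. Schaefer, and M. S. Roberts. 2004. "The Optimal Timing of Living-Donor Liver Transplantation." *Management Science* 50(10):1420–1430.

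Asmussen, S., and K. Sigman. 1996. "Monotone Stochastic Recursions and Their Duals." *Probability in the Engineering and Informational Sciences* 10(1):1–20.

Azar, M. G., R. Munos, and H. J. Kappen. 2013. "Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model." *Machine Learning* 91(3):325–349.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Chow, C.-S., and J. N. Tsitsiklis. 1989. "The Complexity of Dynamic Programming." *Journal of Complexity* 5(4):466–488.

Dion, M., and P. L'Ecuyer. 2010. "American Option Pricing with Randomized Quasi-Monte Carlo Simulations." In *Proceedings of the 2010 Winter Simulation Conference*.

Fu, M. C., and J.-Q. Hu. 1997. *Conditional Monte Carlo: Gradient Estimation and Optimization Applications*. Kluwer.

Goel, K., C. Dann, and E. Brunskill. 2017. "Sample Efficient Policy Search for Optimal Stopping Domains." arXiv:1702.06238.

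Haber, S. 1966. "A Modified Monte-Carlo Quadrature." *Mathematics of Computation* 20:361–368.

Halman, N., D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. 2014. "Fully Polynomial Time Approximation Schemes for Stochastic Dynamic Programs." *SIAM Journal on Discrete Mathematics* 28(4):1725–1796.

Heinrich, S., and P. Mathé. 1993. "The Monte Carlo Complexity of Fredholm Integral Equations." *Mathematics of Computation* 60:257–278.

Henderson, S. G., and P. W. Glynn. 2002. "Approximating Martingales for Variance Reduction in Markov Process Simulation." *Mathematics of Operations Research* 27(2):253–271.

Jiang, D. R., and W. B. Powell. 2015. "An Approximate Dynamic Programming Algorithm for Monotone Value Functions." *Operations Research* 63(6):1489–1511.

L'Ecuyer, P., C. Lécot, and B. Tuffin. 2008. "A Randomized Quasi-Monte Carlo Simulation Method for Markov Chains." *Operations Research* 56(4):958–975.

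Novak, E. 1992. "Quadrature Formulas for Monotone Functions." *Proceedings of the American Mathematical Society* 115(1):59–68.

Papageorgiou, A. 1993. "Integration of Monotone Functions of Several Variables." *Journal of Complexity* 9(2):252–268.

Ren, X., M. C. Fu, and S. I. Marcus. 2026. "Sensitivity Analysis for Stopping Criteria with Application to Organ Transplantations." arXiv:2604.02227.

Roy, A., V. Borkar, A. Karandikar, and P. Chaporkar. 2019. "Online Reinforcement Learning of Optimal Threshold Policies for Markov Decision Processes." arXiv:1912.10325.

Rust, J. 1997. "Using Randomization to Break the Curse of Dimensionality." *Econometrica* 65(3):487–516.

Siegmund, D. 1976. "The Equivalence of Absorbing and Reflecting Barrier Problems for Stochastically Monotone Markov Processes." *Annals of Probability* 4(6):914–924.
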